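\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Distribution-Independent Linear Regression with Massart Noise:\\ Optimal Error at Every Noise Rate}
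\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with Massart noise when the distribution of the examples is arbitrary. The only promise is that, for every point $\bx$, the label falls within distance $\sigma$ of $\dotp{\bw^\ast}{\bx}$ with probability at least $1-\eta$. Both the small errors and the gross errors may depend on $\bx$ in any way, and $\eta$ may be any constant below $1$.

For bounded non-convex losses, such as truncated least squares or Tukey's biweight, we give an algorithm with loss $\opt+\eps$, where $\opt$ is the loss of the target. For fixed $\eta$ and $\eps$, it runs in time polynomial in the dimension and the bit complexity. The corresponding guarantee for halfspaces is known to be intractable. Our method also produces, for each $\bx$, a list of $\lfloor 1/(1-\eta)\rfloor$ values, one of which is within $(1+\eps)\sigma$ of $\dotp{\bw^\ast}{\bx}$ for all but an $\eps$ fraction of the points. Both results extend to adaptively chosen examples. We complement them with lower bounds: the hypothesis must be non-proper, and for Statistical Query algorithms the exponent of the running time must grow with $1/(1-\eta)$ and with $1/\eps$.
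\end{abstract}

\section{Introduction}

In linear regression, we observe examples $(\bx,y)\in\R^d\times\R$ with $y\approx\dotp{\bw^\ast}{\bx}$ for an unknown vector $\bw^\ast$. When many labels are grossly wrong, the classical remedy is to minimize a \emph{bounded} loss of the residual. Such a loss is non-convex, and robust estimators of this kind are hard to compute in the worst case~\cite{Ber06,HM13}. Efficient algorithms therefore assume that the examples are well behaved, that most labels are accurate, or that the noise has additional structure.

For binary labels, Diakonikolas, Gouleakis and Tzamos~\cite{DGT19} showed that a bound on the noise rate \emph{at every point} can take the place of distributional assumptions. They learn halfspaces with Massart noise of rate $\eta<1/2$ to error $\eta+\eps$, under any distribution. We study the same kind of promise for real labels.

\begin{definition}[Regression with Massart Noise]\label{def:model}
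Let $0\le\eta<1$ and $\sigma>0$. A distribution on $\R^d\times\R$ is \emph{$(\eta,\sigma)$-Massart} for the target $\bw^\ast$ if
\begin{equation}\label{eq:massart}
\pr\big[\,|y-\dotp{\bw^\ast}{\bx}|>\sigma \;\big|\; \bx\,\big]\le\eta\qquad\text{for almost every }\bx .
\end{equation}
We write $\alpha=1-\eta$. We assume that $d\ge2$, $\|\bx\|_2\le1$ and $\|\bw^\ast\|_2\le 2^b\sigma$, where $b$ also bounds the bit complexity of the input. The learner knows $\eta,\sigma,b$.
\end{definition}

A \emph{loss} is an $L$-Lipschitz function $\rho:\R\to[0,1]$, with $L\ge1$, that is constant on $(-\infty,-1]$ and on $[1,\infty)$. The error of a hypothesis $h$ is
\[
\err(h)=\E\big[\rho\big((h(\bx)-y)/\sigma\big)\big],
\]
and $\opt$ is the error of $\bx\mapsto\dotp{\bw^\ast}{\bx}$. Enlarging $\sigma$ preserves~\eqref{eq:massart}. Hence, up to an arbitrarily small error, this covers every continuous $[0,1]$-valued function of the residual that has limits at $\pm\infty$.

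The main problem left open in~\cite{DGT19} was to reach error $\opt+\eps$. That paper also asked which other classes and semi-random models admit efficient distribution-independent learners. For halfspaces, $\opt+\eps$ turned out to be intractable~\cite{CKMY20,DK22,NT22,DKMR22}, and similar lower bounds hold for a single ReLU~\cite{DKRS22}. For linear functions, the algorithms of~\cite{DPT21,CKMY21} need $\eta<1/2$, and need the uncorrupted labels to be exact or unbiased. This leaves the following question:
\begin{center}
\emph{Suppose that at every point the label is roughly right just $1\%$ of the time.\\ Can we efficiently predict as well as the target does?}
\end{center}
We show that we can.

\subsection{Our Results}

\begin{theorem}[Main Result]\label{thm:main}
Let $0\le\eta<1$ and $0<\eps<\alpha/2$, and fix a loss $\rho$. There is an algorithm that, given i.i.d.\ examples from any $(\eta,\sigma)$-Massart distribution, outputs with probability at least $2/3$ a hypothesis $h$ with
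\[\err(h)\le\opt+\eps .\]
The algorithm, and each evaluation of $h$, runs in time $d^{k_0}\poly(b)$, where $k_0=2^{O(1/\alpha)}\poly(L/\eps)$.
\end{theorem}

When $\eta\ge1/2$, the distribution does not determine the clean value $\dotp{\bw^\ast}{\bx}$, even roughly. We can still narrow it down to a short list.

\begin{theorem}[List Prediction]\label{thm:list}
In the same setting and with the same resources (for $L=1$), there is an algorithm that outputs a function $\Lambda$ mapping each point to at most $\lfloor 1/(\alpha-\eps)\rfloor$ real numbers such that, with probability at least $2/3$,
\[\pr_{\bx}\big[\dist\big(\dotp{\bw^\ast}{\bx},\Lambda(\bx)\big)>(1+\eps)\sigma\big]\le\eps .\]
\end{theorem}

\noindent Both theorems follow from Theorem~\ref{thm:online}, in which an adaptive adversary chooses the examples.

\medskip\noindent{\bf Discussion.}
The target may range over $2^b$ multiples of $\sigma$, while the running time is polynomial in $b$. Theorem~\ref{thm:main} is already non-trivial for small $\eta$, because the labels near the target can be biased in an arbitrary way.

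For small $\eps$, the list size in Theorem~\ref{thm:list} is $\lfloor1/\alpha\rfloor$. If the label is uniform on $\lfloor1/\alpha\rfloor$ distant values, the clean value can be anywhere within $\sigma$ of any of them. So this list size is optimal, and with it the radius cannot be less than $\sigma$.

When the clean value is identifiable, Theorem~\ref{thm:main} recovers it. Suppose that $\dotp{\bw^\ast}{\bx}$ minimizes the conditional loss at every $\bx$, and that predictions at distance more than $r$ from it are worse by at least $g$. Then $|h(\bx)-\dotp{\bw^\ast}{\bx}|\le r$ except with probability $\eps/g$. This is the setting of linear mode regression~\cite{Lee89}.

Our algorithms are approximation schemes with a large exponent, and they are non-proper. Section~\ref{sec:lb} shows that non-proper hypotheses are necessary unless $\mathrm{NP}=\mathrm{RP}$. It also shows that a Statistical Query (SQ) algorithm needs an exponent of $\Omega(1/\alpha)$ and of $\Omega(\eps^{-2/3})$. We do not know whether our exponential dependence on $1/\alpha$ is needed.

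\medskip\noindent{\bf Broader Context.}
Our results separate the Massart model sharply from the agnostic model. If $99\%$ of the labels are exact but an adversary chooses where the others go, no polynomial-time SQ algorithm achieves $\opt+1/5$ (Theorem~\ref{thm:sq}(c)). If $1\%$ of the labels are roughly right at every point, then $\opt+\eps$ is achievable in polynomial time for every fixed $\eps$.

\subsection{Technical Overview}

\paragraph{Bounded Targets.}
Let $Z=\dotp{\bw^\ast}{\bx}$, let $Y$ be the label, and take $\sigma=1$. A degree-$k$ polynomial in $Z$ is a linear function of the $d^{O(k)}$ monomials in $\bw^\ast$. A learner can therefore hope to exploit any correlation between such a polynomial and $Y$. The difficult case is when there is none, and we then call the pair $(Z,Y)$ \emph{blind}. If $|Z|=O(1)$, polynomial approximation shows that a blind pair behaves like an independent pair. A constant prediction is then as good as $Z$. For $|Z|\le2^b$, this argument needs degree exponential in $b$.

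\paragraph{Massart Noise Confines the Target.}
Our main structural result (Lemma~\ref{lem:structural}) is that constant degree suffices for any range. Reweight the law of $Z$ by the square of a low-degree polynomial. If the pair is blind, this hardly changes the law of $Y$. By~\eqref{eq:massart}, any region on which the reweighted law concentrates must then hold about an $\alpha$ fraction of \emph{all} labels. There is room for only $O(1/\alpha)$ separated regions of this kind.

We show that if $Z$ has noticeable mass away from $O(1/\alpha)$ quantiles of $Y$, then successive reweightings push this mass outward through too many regions. So $Z$ is confined to a few short intervals, even after reweighting. These intervals may be arbitrarily far apart, and the proof needs polynomials whose degree does not depend on their positions (Lemma~\ref{lem:poly}). The argument has no analogue for halfspaces, where one label value accounts for an entire half-line.

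\paragraph{General Case.}
The algorithm maintains a positive definite matrix indexed by the monomials in $\bw$. Its inverse plays the role of the moments of a belief about $\bw^\ast$. Each example projects these moments to one dimension. From the structural lemma and the minimax theorem, we obtain a prediction and an update with the following property: whatever the value of $Z$, any excess loss is paid for by a drop in a log-determinant potential. The initial potential is only $d^{O(k)}b$.

\subsection{Prior and Related Work}

The closest works are by Diakonikolas, Park and Tzamos~\cite{DPT21} and by Chen, Koehler, Moitra and Yau~\cite{CKMY21}. The first gives exact recovery for linear and ReLU regression with Massart noise when the clean labels are exact. The second treats arbitrary covariates with stochastic observation noise, also online. Both require $\eta<1/2$ and aim at the clean values rather than at a bounded loss. The adversary of~\cite{DPT21} sees the whole sample before corrupting it, which ours does not. Noise rates near $1$ can be handled for arbitrary covariates when the noise is independent of $\bx$~\cite{DKPT23}.

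List-decodable regression was introduced by Karmalkar, Klivans and Kothari~\cite{KKK19} and by Raghavendra and Yau~\cite{RY20}. See~\cite{IK22} for a later algorithm and~\cite{DKPPS21} for an SQ lower bound. In that model the outliers may also have corrupted covariates, and the output is a list of vectors. The algorithms require certifiably anti-concentrated inliers.

We use several known ideas. Non-proper learning by polynomial approximation goes back to~\cite{KKMS08,SSS11}. Our update is mirror descent with a barrier~\cite{AHR08}, and a log-determinant regularizer on pseudo-moments appears in~\cite{Chr14}. Choosing the action and the update together by a minimax problem is in the spirit of exploration by optimisation~\cite{LS20}. Our SQ bounds rest on the classical bound for parities~\cite{Kea98}, and the construction in Theorem~\ref{thm:sq}(c) follows Daniely~\cite{Dan16}.

\subsection{Preliminaries}\label{ssec:prelim}

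Intervals may be open, closed, half-open or unbounded. We write $\bv(z)=(1,z,\dots,z^k)$ and identify a polynomial $q$ of degree at most $k$ with its coefficient vector $\bq$. The index $0$ always refers to the constant monomial, and $\be_0$ is the corresponding basis vector. For $H\succ0$ and symmetric $G$, let $\|G\|_H$ be the operator norm of $H^{1/2}GH^{1/2}$. Besides the VC inequality, we use three standard results.
\begin{itemize}
\item \emph{Jackson's theorem.} An $A$-Lipschitz function on $[-1,1]$ is uniformly within $O(A/n)$ of a polynomial of degree $n$.
\item \emph{The minimax theorem}~\cite{Fan53}. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $J$ is affine in each argument and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}J=\sup_{\mathcal Y}\min_{\mathcal X}J$.
\item \emph{Quantifier elimination}~\cite{BPR96}. Let $\Psi$ be a Boolean formula of size $s$ in polynomial inequalities of degree at most $D$ with $B$-bit coefficients. If $\exists u\in\R^n\,\forall u'\in\R^3\,\Psi(u,u')$ holds, then an algebraic witness $u$ can be computed deterministically in time $(sD)^{\poly(n)}\poly(B)$.
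\end{itemize}

\section{Algorithm for Linear Regression with Massart Noise}

We prove Theorems~\ref{thm:main} and~\ref{thm:list} with $O(\eps)$ in place of $\eps$, which suffices after rescaling $\eps$. At an additive cost of $\eps$ in every error, we take $\rho$ to be piecewise linear with $O(L/\eps)$ rational pieces.

Let $\gamma=\eps/(2L)$, and rescale the labels and the target so that $\sigma=1-\gamma$. The function $\ell(t)=\rho(t/\sigma)$ is $2L$-Lipschitz and has total variation at most $2L$. Append a coordinate $1$ to $\bx$ and a coordinate $0$ to $\bw^\ast$, and keep writing $d$ for the dimension. After rescaling both vectors, we may assume that
\[\bx\ne\mathbf 0,\qquad \|\bx\|_1\le1,\qquad \|\bw^\ast\|_\infty\le R-1,\qquad\text{where } R=O(d2^b).\]

We treat the two tasks together. In \emph{prediction}, an action is a number $a$. In \emph{list prediction}, it is a tuple $a$ of $K=\lfloor1/(\alpha-\eps)\rfloor$ numbers. When the clean value is $z$ and the label is $y$, the respective costs are
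\[
\cost(a,z,y)=\ell(a-y)-\ell(z-y)\qquad\text{and}\qquad \cost(a,z,y)=\Ind\{\dist(z,a)>1+\eps/2\}.
\]

\subsection{Warm-up: The One-Dimensional Problem}

\begin{definition}
A finitely supported distribution $P$ of a pair $(Z,Y)\in[-R,R]\times\R$ is \emph{admissible} if $\pr[|Y-Z|\le1\mid Z=z]\ge\alpha$ for all $z$ in the support of $Z$. Let $\nu$ be the law of $Y$. We call $P$ \emph{$(k,\delta)$-blind} if, for every polynomial $q$ of degree at most $k$ and every interval $U$,
\[\Big|\E\big[q(Z)^2\big(\Ind_U(Y)-\nu(U)\big)\big]\Big|\le\delta\,\E[q(Z)^2].\]
\end{definition}

The main result of this subsection is the following.

\begin{lemma}[Structural Lemma]\label{lem:structural}
There are $k=2^{O(1/\alpha)}\poly(L/\eps)$ and $\delta=\poly(\eps/L)$, both independent of $R$, and for each task a finite set $\mathcal A$ of actions, with the following property. For every admissible $(k,\delta)$-blind $P$, some $a\in\mathcal A$ satisfies $\E_P[\cost(a,Z,Y)]\le\eps$.
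\end{lemma}

We first construct polynomials that are controlled on a union of $m$ intervals of equal length. Their degree does not depend on where the intervals lie. For $c\in\R$ and $\Delta>0$, let
\[\chi_{c,\Delta}(z)=\cos\Big(\frac{\pi(z-c)}{2\Delta}\Big)\,\Ind\{|z-c|\le\Delta\},\qquad\text{so that}\qquad\sum_{c\in\Delta\Z}\chi_{c,\Delta}^2\equiv1 .\]

\begin{lemma}\label{lem:poly}
Let $C\subset\R$ with $1\le|C|\le m$, let $r>0$ and $0<\kappa<1$, and put $\Omega=\{z:\dist(z,C)\le r\}$.
\begin{enumerate}
\item[(i)] For every compact interval $I$, there is a polynomial $p$ of degree at most $3^{m+1}\lceil576\ln(1/\kappa)\rceil$ such that $p\ge1$ on $I$ and $|p|\le\kappa$ on $\{z\in\Omega:\dist(z,I)\ge r/4\}$.
\item[(ii)] For every $c\in\R$ and $0<\lambda\le3^{-m}$, there is a polynomial $q$ of degree $O(3^m/(\lambda^2\kappa))$ such that $|q-\chi_{c,\lambda r}|\le\kappa$ on $\Omega$.
\end{enumerate}
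\end{lemma}

\begin{proof}
By scaling, let $r=1$. Write $I=[z_0,z_0+g]$, and in part (ii) take $I=\{c\}$. Define
\[s(z)=\frac{(z-z_0)(z-z_0-g)}{g+1},\qquad f(e)=\sqrt{\frac{e(e+g)}{g+1}} .\]
Then $s\le0$ on $I$, and $\sqrt{s(z)}=f(\dist(z,I))$ off $I$. The function $f$ is increasing and concave on $[0,\infty)$, with $f(0)=0$ and $f(1)=1$. Hence $|e-e'|\le1$ implies $|f(e)-f(e')|\le1$.

Let $t_0=6$, and let $t_1\le\dots\le t_n$ be those values $f(\dist(c',I))$, $c'\in C$, that exceed $6$. Set
\[Q(s)=\prod_{i=0}^n\big(1-s/t_i^2\big)^{3^i}.\]
The polynomial $Q(s(z))$ has degree less than $3^{m+1}$. For $s\le0$ we have $Q(s)\ge1$. On $[0,36]$, $Q$ is decreasing and $0\le Q(s)\le1-s/36$. We claim that
\begin{equation}\label{eq:half}
|Q(s(z))|\le1/2\qquad\text{for all }z\in\Omega\text{ with }s(z)>36 .
\end{equation}
For such $z$, the number $\sqrt{s}$ is within $1$ of some $f(\dist(c',I))$, and therefore within $1$ of some $t_j$, $0\le j\le n$. Then:
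\begin{itemize}
\item For $i>j$, we have $s\le(t_i+1)^2\le2t_i^2$, so $|1-s/t_i^2|\le1$.
\item For $i=j$, we have $|1-s/t_j^2|\le(2t_j+1)/t_j^2\le3/t_j$.
\item For $i<j$, we have $|1-s/t_i^2|\le(t_j+1)^2/36\le(t_j/3)^2$.
\end{itemize}
Since $2\sum_{i<j}3^i=3^j-1$, we get $|Q(s)|\le3/t_j\le1/2$. This proves~\eqref{eq:half}.

(i) If $\dist(z,I)\ge1/4$, then $s(z)\ge1/16$. If also $z\in\Omega$, then $|Q(s(z))|\le1-1/576$. Take $p=Q(s(z))^{\lceil576\ln(1/\kappa)\rceil}$.

(ii) Here $s(z)=(z-c)^2$. On $[0,\lambda^2]$ we have $Q\ge1-3^{m+1}\lambda^2/72\ge1/2$, and so $Q'\le-Q/36\le-1/72$. Define $\psi$ on $[-1,1]$ by
\[\psi(Q(s))=\cos\big(\pi\sqrt s/(2\lambda)\big)\ \text{ for }s\in[0,\lambda^2],\qquad \psi=0\ \text{ on }[-1,Q(\lambda^2)].\]
The cosine is $O(\lambda^{-2})$-Lipschitz as a function of $s$, so $\psi$ is $O(\lambda^{-2})$-Lipschitz. By the monotonicity of $Q$ and~\eqref{eq:half}, every $z\in\Omega$ satisfies $Q(s(z))\in[-1,1]$ and $\psi(Q(s(z)))=\chi_{c,\lambda}(z)$. It remains to replace $\psi$ by the polynomial from Jackson's theorem.
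\end{proof}

For the rest of this subsection, set
\[m=\lfloor4/\alpha\rfloor,\qquad\beta=\frac{\eps^2}{20L},\qquad\delta=\min\Big\{\beta,\frac{\alpha}{16m}\Big\},\]
and fix an admissible $(k,\delta)$-blind $P$. The degree $k$ is chosen below. Let $C$ consist of the quantiles $\min\{y:\nu((-\infty,y])\ge j\alpha/4\}$ for $1\le j\le m$. We call the components of $\R\setminus C$ \emph{gaps}. There are at most $m+1$ gaps, and each has $\nu$-mass at most $\alpha/4$. Write $u(z)=\dist(z,C)$.

For a polynomial $q$ with $\E[q(Z)^2]>0$, define the reweighted law
\[\mu_q(S)=\E[q(Z)^2\Ind_S(Z)]\big/\E[q(Z)^2].\]
Suppose that $\deg q\le k$, and that $U$ is a disjoint union of at most $2m$ intervals containing every point within distance $1$ of a point of $S$. Admissibility and blindness give
\begin{equation}\label{eq:price}
\alpha\,\mu_q(S)\le\frac{\E[q(Z)^2\Ind_U(Y)]}{\E[q(Z)^2]}\le\nu(U)+\frac\alpha8 .
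\end{equation}

The next lemma shows that every low-degree reweighting of $Z$ stays near $C$. Let $D$ be the degree bound of Lemma~\ref{lem:poly}(i) for $\kappa^2=\beta/(8(m+1))$.

\begin{lemma}\label{lem:confine}
If $\deg q\le k-9D/\alpha$ and $\E[q(Z)^2]>0$, then $\mu_q(u\ge2)<\beta$.
\end{lemma}

\begin{proof}
We first prove the following step. Suppose that $\deg q\le k-D$ and $\mu_q(u\ge r)\ge\beta$ for some $r\ge2$. Then there are a polynomial $p$ of degree at most $D$ and a number $r'>2r$ such that
\begin{equation}\label{eq:step}
\mu_{pq}(u\ge r')\ge1/4\qquad\text{and}\qquad\nu(2r-1<u\le r'+1)\ge\alpha/8 .
\end{equation}

Some gap $J$ has $\mu_q(J\cap\{u\ge r\})\ge\beta/(m+1)$. The set $J\cap\{u\ge r\}$ is an interval. Let $I$ be a compact subinterval that carries all of its mass. Apply Lemma~\ref{lem:poly}(i) to $I$ with radius $2r$, and call the result $p$. We bound $\mu_{pq}$ on two sets that cover $\{u\le2r\}$.
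\begin{itemize}
\item Since $p\ge1$ on $I$, we have $\E[(pq)^2]\ge\beta\,\E[q^2]/(m+1)$. On $\{u\le2r,\ \dist(\cdot,I)\ge r/2\}$ we have $p^2\le\beta/(8(m+1))$. So this set has mass at most $1/8$.
\item Every point within distance $1$ of a point of $\{\dist(\cdot,I)<r/2\}$ is at distance less than $r$ from $I$, and so lies in $J$. By~\eqref{eq:price}, this set has mass at most $3/8$.
\end{itemize}
Therefore $\mu_{pq}(u>2r)\ge1/2$. Let $r'$ be a median of $u$ under $\mu_{pq}$ conditioned on $u>2r$. Both $\{u\ge r'\}$ and $\{2r<u\le r'\}$ have $\mu_{pq}$-mass at least $1/4$. The set $\{2r-1<u\le r'+1\}$ is a disjoint union of at most $2m$ intervals. Applying~\eqref{eq:price} to it proves~\eqref{eq:step}.

Now suppose that $\mu_q(u\ge2)\ge\beta$. Since $\beta\le1/4$, we can apply the step $\lfloor8/\alpha\rfloor+1\le9/\alpha$ times, each time replacing $(q,r)$ by $(pq,r')$. The resulting sets of labels are pairwise disjoint, because $2r'-1\ge r'+1$. Each has $\nu$-mass at least $\alpha/8$, so their total mass exceeds $1$. This is a contradiction.
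\end{proof}

We can now prove the structural lemma.

\begin{proof}[Proof of Lemma~\ref{lem:structural}]
Let $\Omega=\{u\le2\}$, $\lambda=\min\{3^{-m},\eps/(8L)\}$ and $\Delta=2\lambda$. For $c\in\Delta\Z$, put
\[g_c=\chi_{c,\Delta}^2\Ind_\Omega,\qquad\pi_c=\E[g_c(Z)].\]
We keep only the centers $c$ with $\pi_c>0$. They lie in $[-R-1,R+1]$, and there are at most $n_0=m(4/\Delta+3)$ of them. Let $q_c$ be given by Lemma~\ref{lem:poly}(ii) with $r=2$ and $\kappa=\beta/(6n_0)$. Let $k$ be the degree bound of that lemma plus $\lceil9D/\alpha\rceil$. Then $k=2^{O(1/\alpha)}\poly(L/\eps)$.

Lemma~\ref{lem:confine} with $q=1$ gives $\sum_c\pi_c\ge1-\beta$. On $\Omega$ we have $|q_c^2-g_c|\le3\kappa$. Lemma~\ref{lem:confine} with $q=q_c$ therefore gives
\[\E[q_c^2]\le2(\pi_c+3\kappa)\qquad\text{and}\qquad\E|q_c^2-g_c|\le3\kappa+2\beta(\pi_c+3\kappa).\]
(Both bounds also hold if $\E[q_c^2]=0$.) Together with blindness and $\delta\le\beta$, this shows that for every interval $U$,
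\begin{equation}\label{eq:decouple}
\big|\E[g_c(Z)\Ind_U(Y)]-\pi_c\nu(U)\big|\le e_c:=4\beta\pi_c+6\kappa,\qquad\text{where }\sum_ce_c\le5\beta .
\end{equation}

\emph{Prediction.} The function $y\mapsto\ell(c-y)$ is a constant plus a signed mixture of indicators of half-lines, of total weight at most $2L$. Using $\sum_cg_c\le1$, the Lipschitz bound and~\eqref{eq:decouple}, we obtain
\begin{align*}
\E[\ell(Z-Y)]&\ge\sum_c\E[g_c(Z)\ell(c-Y)]-2L\Delta\\
&\ge\sum_c\pi_c\,\E[\ell(c-Y)]-10L\beta-2L\Delta\\
&\ge\min_c\E[\ell(c-Y)]-\beta-10L\beta-2L\Delta .
\end{align*}
The three error terms sum to at most $\eps$. So we may take $\mathcal A=\Delta\Z\cap[-R-1,R+1]$.

\emph{List prediction.} Let $U_c=[c-1-\Delta,c+1+\Delta]$, and call $c$ \emph{heavy} if $\nu(U_c)\ge\alpha-\eps$. Admissibility and~\eqref{eq:decouple} give $\alpha\pi_c\le\pi_c\nu(U_c)+e_c$. Thus a center that is not heavy has $\pi_c\le e_c/\eps$. It follows that $Z$ is within $\Delta$ of a heavy center with probability at least $1-\beta-5\beta/\eps\ge1-\eps$.

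No $K+1$ of the heavy intervals $U_c$ are pairwise disjoint, since $(K+1)(\alpha-\eps)>1$. Scanning them greedily from the left yields at most $K$ right endpoints that together meet all of them. Every point within $\Delta$ of a heavy center is within $1+2\Delta\le1+\eps/2$ of this list. So we may take $\mathcal A$ to be the set of $K$-tuples from $1+\Delta+(\Delta\Z\cap[-R-1,R+1])$.
\end{proof}

\subsection{The General Case}

Fix $k$ and $\delta$ as in Lemma~\ref{lem:structural}, and set
\[\Gamma=4/\delta,\qquad\theta=\frac{\eps}{6\Gamma(k+1)}.\]
Let $\phi(\bw)\in\R^N$ list the $N=\binom{d+k}{k}$ monomials of degree at most $k$ in $\bw$. Define the $(k+1)\times N$ matrix $B_\bx$ by the identity $B_\bx\phi(\bw)=\bv(\dotp{\bw}{\bx})$. It has full row rank because $\bx\ne\mathbf0$, and its first row is $\be_0^\top$.

In each round, the algorithm solves a problem whose number of variables does not depend on $d$.

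\begin{definition}\label{def:cert}
Let $H\succ0$ be a $(k+1)\times(k+1)$ matrix with $H_{00}=1$. A \emph{certificate of size $n$} for $H$ consists of actions $a_1,\dots,a_n$ and a step function $G$ from $\R$ to symmetric matrices, with at most $n$ breakpoints, such that:
\begin{enumerate}
\item[(a)] $\|G(y)\|_H\le2$ and $\tr(HG(y))\ge-\theta(k+1)$ for all $y$.
\item[(b)] The function $f(z,y)=\frac1n\sum_i\cost(a_i,z,y)+\Gamma\,\bv(z)^\top G(y)\bv(z)$ satisfies
\[\alpha f(z,y)+(1-\alpha)f(z,y')\le2\eps\qquad\text{whenever }|z|\le R,\ |y-z|\le1,\ y'\in\R .\]
\end{enumerate}
\end{definition}

\begin{algorithm}[H]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Set $M_1=\Phi_0^{-1}$, where $\Phi_0=\E[\phi(\bw)\phi(\bw)^\top]$ for $\bw$ uniform on $[-R,R]^d$.
\For{$t=1,\dots,T$}
\State Receive $\bx_t$. Set $B=B_{\bx_t}$ and $H=BM_t^{-1}B^\top$.
\State Compute a certificate $(a_1,\dots,a_n,G)$ for $H$ by Lemma~\ref{lem:cert}.
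\State Output $\widehat a_t=a_i$ for a uniformly random $i$. Receive $y_t$.
\State Set $M'=M_t+\theta B^\top G(y_t)B$.\label{step:update}
\State Set $M_{t+1}=M'+(1-1/\xi)\,\be_0\be_0^\top$, where $\xi=\big((M')^{-1}\big)_{00}$.\label{step:reset}
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent The main result of this section is the following.

\begin{theorem}\label{thm:online}
Let each $\bx_t$ depend arbitrarily on the past. Suppose that, given the past and $\bx_t$, the label $y_t$ is independent of the index drawn in round $t$, and is within $\sigma$ of $z_t=\dotp{\bw^\ast}{\bx_t}$ with probability at least $\alpha$. There is $T_0=d^{O(k)}b\cdot\poly(L/\eps)$ such that for all $T\ge T_0$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\frac1T\sum_{t\le T}\E\big[\ell(\widehat a_t-y_t)-\ell(z_t-y_t)\big]&\le5\eps&&\text{for prediction,}\\
\frac1T\sum_{t\le T}\pr\big[\dist(z_t,\widehat a_t)>(1+2\eps)\sigma\big]&\le4\eps&&\text{for list prediction.}
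\end{align*}
\end{theorem}

We start by showing that certificates exist and can be found.

\begin{lemma}\label{lem:cert}
For some $n=2^{O(1/\alpha)}\poly(L/\eps)$, every $H\succ0$ with $H_{00}=1$ has a certificate of size $n$. One can be computed deterministically in time $2^{\poly(n,k)}$ times a polynomial in the bit length of $H$ and the parameters.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of functions $G$ from $\R$ to symmetric matrices that satisfy $\tr(HG(y))=0$ and $\|G(y)\|_H\le1$ for all $y$, and that have total variation at most $2$ in the norm $\|\cdot\|_H$. This set is convex. By Tychonoff's theorem, it is compact under pointwise convergence. For a distribution $\omega$ on $\mathcal A$, a function $G\in\mathcal G$ and an admissible $P$, let
\[J(\omega,G;P)=\E_{a\sim\omega}\E_P\big[\cost(a,Z,Y)+\Gamma\,\bv(Z)^\top G(Y)\bv(Z)\big].\]
We claim that $\min_{\omega,G}J\le\eps$ for every admissible $P$. There are two cases.
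\begin{itemize}
\item {\bf Case I:} Some interval $U$ and some $q$ with $\bq^\top H\bq=1$ satisfy $|\E[(q(Z)^2-1)\Ind_U(Y)]|>\delta/4$. Both $H^{1/2}\bq$ and $H^{1/2}\be_0$ are unit vectors. Hence $G(y)=\pm\Ind_U(y)(\bq\bq^\top-\be_0\be_0^\top)$ belongs to $\mathcal G$. For the right sign and any $\omega$, we get $J\le1-\Gamma\delta/4=0$.
\item {\bf Case II:} There is no such pair. Let $\bq^\top H\bq=1$. Taking $U=\R$ gives $|\E[q(Z)^2]-1|\le\delta/4$. So for every interval $U$,
\[\big|\E[q(Z)^2(\Ind_U(Y)-\nu(U))]\big|\le\delta/2\le\delta\,\E[q(Z)^2].\]
By homogeneity, $P$ is $(k,\delta)$-blind. Take $G=0$ and the action given by Lemma~\ref{lem:structural}.
\end{itemize}
The admissible distributions form a convex set. Since they are finitely supported, $J$ is continuous in $(\omega,G)$. The minimax theorem gives a single pair $(\omega,G)$ with $J\le\eps$ for all admissible $P$.

We now make this pair finite. Let $V(y)\in[0,2]$ be the total variation of $G$ on $(-\infty,y]$. The sets $\{j\theta\le V<(j+1)\theta\}$ partition $\R$ into at most $2/\theta+1$ intervals. On each of them, pick a point $y_j$ and replace $G(y)$ by $G(y_j)-\theta H^{-1}\preceq G(y)$. The new function satisfies (a), and $J$ does not increase.

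Next, draw $a_1,\dots,a_n$ independently from $\omega$. By the VC inequality, if $n\ge\poly(K,L/\eps)$, then with positive probability their average cost is within $\eps$ of the expected cost for all $(z,y)$ at once. For prediction, we apply the inequality to half-lines and use that $\ell$ has total variation at most $2L$. For lists, we use that $n$ lists produce at most $4nK+1$ cost patterns as $z$ varies. Now $J\le2\eps$ for all admissible $P$. Property (b) is the special case in which $P$ has mass $\alpha$ at $(z,y)$ and mass $1-\alpha$ at $(z,y')$.

Finally, a certificate is described by $\poly(n,k)$ real numbers: the actions, the breakpoints, and the values of $G$ at and between the breakpoints. Since $\ell$ is piecewise linear, conditions (a) and (b) are given by a formula of size $2^{\poly(n,k)}$ and degree $\poly(k)$, with universal quantifiers over $z,y,y'$ only. Quantifier elimination finds a solution in the stated time.
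\end{proof}

We are now ready to analyze the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $W=\bw^\ast+[-\gamma,\gamma]^d\subseteq[-R,R]^d$. Every $\bw\in W$ has $|\dotp{\bw}{\bx_t}-z_t|\le\gamma$. Since $\sigma+\gamma=1$, the label $y_t$ is within $1$ of $\dotp{\bw}{\bx_t}$ with conditional probability at least $\alpha$. Let $\Phi=\E_{\bw\sim W}[\phi(\bw)\phi(\bw)^\top]\succ0$, with $\bw$ uniform. For $M\succ0$, define the potential
\[F(M)=\tr(M\Phi)-\ln\det(M\Phi)-N\ge0 .\]

\emph{The initial potential.} The quadratic form $\phi(\bw)^\top\Phi_0^{-1}\phi(\bw)$ is the sum of the squares of the $N$ orthonormal tensor Legendre polynomials on $[-R,R]^d$. On this cube, the square of the one with multi-index $\mathbf j$ is at most $\prod_i(2j_i+1)\le3^k$. Hence $\tr(M_1\Phi)\le3^kN$. The substitution $\bw\mapsto\bw^\ast+(\gamma/R)\bw$ maps the cube onto $W$. It acts on $\phi$ by a triangular matrix with diagonal entries $(\gamma/R)^{|\mathbf j|}$. Hence $\det\Phi/\det\Phi_0\ge(\gamma/R)^{2kN}$, and
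\[F(M_1)\le F_0:=N\big(3^k+2k\ln(R/\gamma)\big).\]

\emph{One round.} We maintain the invariant that $M_t\succ0$ and $(M_t^{-1})_{00}=1$, which holds for $t=1$. It implies that $H\succ0$ and $H_{00}=1$, so Lemma~\ref{lem:cert} applies.

Consider Step~\ref{step:update}. Let $A=H^{1/2}G(y_t)H^{1/2}$ and $O=M_t^{-1/2}B^\top H^{-1/2}$. The columns of $O$ are orthonormal, and
\[M_t^{-1/2}M'M_t^{-1/2}=I+\theta\,OAO^\top .\]
By property (a), the eigenvalues of $\theta A$ have absolute value at most $2\theta\le1/2$. So $M'\succ0$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
\begin{equation}\label{eq:det}
\ln\det M'-\ln\det M_t\ge\theta\,\tr A-4\theta^2(k+1)\ge-5\theta^2(k+1).
\end{equation}

Fix $\bw\in W$ and put $z=\dotp{\bw}{\bx_t}$. The conditional law of $y_t$ is a mixture with weights $\alpha$ and $1-\alpha$ whose first component is supported on $[z-1,z+1]$. Property (b) therefore gives $\E[f(z,y_t)]\le2\eps$. Moreover,
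\[\phi(\bw)^\top(M'-M_t)\phi(\bw)=\theta\,\bv(z)^\top G(y_t)\bv(z).\]
Let $c_t=\E\,\E_{\bw\sim W}[\cost(\widehat a_t,\dotp{\bw}{\bx_t},y_t)]$. Averaging over $\bw$ and over the past, we obtain
\begin{equation}\label{eq:trace}
\E\big[\tr(M'\Phi)-\tr(M_t\Phi)\big]\le\frac\theta\Gamma(2\eps-c_t).
\end{equation}

Step~\ref{step:reset} changes the Schur complement at the index $0$ from $1/\xi$ to $1$. This restores the invariant and multiplies the determinant by $\xi$. Since $\Phi_{00}=1$, the potential changes by $1-1/\xi-\ln\xi\le0$.

\emph{Summing up.} By~\eqref{eq:det},~\eqref{eq:trace} and $F\ge0$,
\[\frac1T\sum_{t\le T}c_t\le2\eps+5\Gamma\theta(k+1)+\frac{\Gamma F_0}{\theta T}\le4\eps\qquad\text{for }T\ge T_0:=\frac{\Gamma F_0}{\theta\eps}.\]
It remains to replace $\bw\in W$ by $\bw^\ast$. For prediction, this changes the cost by at most $2L\gamma=\eps$. For list prediction, it enlarges the radius to $1+\eps/2+\gamma\le1+\eps\le(1+2\eps)\sigma$.
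\end{proof}

\begin{remark}[Precision]\label{rem:bits}
After Step~\ref{step:update}, round $M'$ to a matrix $M''$ on a fixed dyadic grid with $M'\preceq M''\preceq M'+\theta^2I/(NR^{2k})$. Since $\tr\,\Phi\le NR^{2k}$, this adds at most $\theta^2$ to the potential per round, which our choice of $\theta$ allows. The entry $(M_{t+1})_{00}$ is then a rational function of the other entries, and $\|M_{t+1}\|\le2\|M_t\|+2$. So every $M_t$ has bit length $\poly(T,N,b)$.
\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:list}]
Run Algorithm~\ref{alg:main} on $T=\lceil T_0\rceil$ i.i.d.\ examples, and choose $t\le T$ and $i\le n$ uniformly at random. The hypothesis maps $\bx$ to the $i$-th action of the certificate for $B_\bx M_t^{-1}B_\bx^\top$. The matrix $M_t$ is independent of $(\bx_t,y_t)$, so Theorem~\ref{thm:online} bounds the expected performance of this hypothesis on a fresh example.

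For list prediction, Markov's inequality shows that with probability at least $2/3$, the list misses at most a $12\eps$ fraction of the points.

For prediction, $\err(h)-\opt$ is at least $-1$ and has expectation at most $5\eps$. It is therefore at most $10\eps$ with probability $\Omega(\eps)$. Repeat the procedure $O(1/\eps)$ times and keep the hypothesis that does best on $O(\log(1/\eps)/\eps^2)$ fresh examples. With probability at least $2/3$, its error is at most $\opt+12\eps$.

The running time follows from Lemma~\ref{lem:cert} and Remark~\ref{rem:bits}.
\end{proof}

\section{Lower Bounds Against Natural Improvements}\label{sec:lb}

In this section, we give evidence against four natural ways of strengthening Theorem~\ref{thm:main}. Throughout, $\rho(t)=\min\{1,2|t|\}$. We omit the rescaling that puts the examples in the unit ball. All the instances have $b=O(\log d)$.

\subsection{Lower Bounds Against Statistical Query Algorithms}

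An SQ algorithm~\cite{Kea98} asks for expectations of $[-1,1]$-valued functions of $(\bx,y)$ and receives them up to an additive tolerance $\tau$. If it makes $Q$ queries of tolerance $\tau\le\eps$, we call $(Q+1)/\tau^2$ its \emph{complexity}.

\begin{theorem}\label{thm:sq}
Consider SQ algorithms that achieve error $\opt+\eps$ with probability at least $2/3$, as $d\to\infty$.
\begin{enumerate}
\item[(a)] For each integer $j\ge1$, if $\eta=1-1/j$ and $\eps=1/(4j)$, the complexity is $\Omega(d^{2j-1})$.
\item[(b)] For $\eta=0$ and every small constant $\eps$, the complexity is $d^{\Omega(\eps^{-2/3})}$.
\item[(c)] If~\eqref{eq:massart} is replaced by $\pr[y=\dotp{\bw^\ast}{\bx}]\ge0.99$, the complexity is $d^{\omega(1)}$ for $\eps=1/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma=2$, so that predicting $a$ costs $\min\{1,|a-y|\}$. In each construction, the example is a fixed encoding of $n$ uniform bits, and there is a hidden set $S$ of $m$ bits. The law of the label depends only on their parity $\chi_S\in\{\pm1\}$. In the \emph{null} distribution, this parity is replaced by an independent uniform sign. Let $L_0$ be the least error of a constant prediction under the null. No hypothesis does better under the null.

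For any query, the expectation under $S$ minus the expectation under the null equals $\E[\chi_Sg]$, for a function $g$ with $|g|\le1$ that does not depend on $S$. By Parseval's identity, this difference has absolute value at least $\tau$ for at most $1/\tau^2$ sets $S$. Fix the coins of the algorithm, answer according to the null, and treat the loss of the output as one more query. For all but $(Q+1)/\tau^2$ sets $S$, the answers are valid and the error exceeds $L_0-\eps$. Hence the complexity is at least $\frac23\binom nm$ whenever $L_0\ge\opt+2\eps$.

We bound $L_0$ using the identity $\sum_{y\in\Z}\max\{0,1-|a-y|\}=1$. It shows that $L_0\ge1-1/i$ if the null label is uniform on $i$ integers.

(a) Let $\bx\in\{0,1\}^n$, $m=2j-1$ and $Z=\sum_{i\in S}x_i$. The label is uniform on the $j$ integers in $[0,m]$ that have the same parity as $Z$. It equals $Z$ with conditional probability $1/j$. So $\opt=1-1/j$, while $L_0\ge1-1/(2j)$.

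(b) Let $\bx\in\{\pm1\}^n$, let $m$ be even, and let $Z=\frac1m\sum_{i\in S}x_i$. For a sign $s$, the label is $0$ with probability $(1+s\chi_S)/3$, and is otherwise uniform on $\{\pm1\}$. Then $|y-Z|\le2$ always, and $L_0\ge2/3$. A direct computation gives
\[\opt=\frac23+\frac s2\,\E\big[\chi_S|Z|\big].\]
For an even integer $t$, we have $\E[x_1x_2|t+x_1+x_2|]=\Ind\{t=0\}$. So $m\,|\E[\chi_S|Z|]|$ is the probability that $m-2$ random signs sum to zero, which is $\Theta(m^{-1/2})$. For the right sign $s$, we get $L_0-\opt=\Omega(m^{-3/2})$. Take $m=\Theta(\eps^{-2/3})$.

(c) The label is the parity of the bits in $S$, as an element of $\{0,1\}$, so $L_0\ge1/2$. Some polynomial of degree at most $4\sqrt m$ agrees with $t\bmod2$ on all integers $t$ with $|t-m/2|\le2\sqrt m$. By Hoeffding's inequality, its value at the sum of the bits in $S$ equals the label with probability at least $0.99$. Let $\bx$ list all monomials of degree at most $4\sqrt m$ in the bits. This value is then linear in $\bx$, and $\opt\le0.01$. Since $d=n^{O(\sqrt m)}$, the complexity is $d^{\Omega(\sqrt m)}$, and $m$ is an arbitrary constant.
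\end{proof}

\subsection{Lower Bound Against Proper Learning}

For halfspaces, the guarantee of~\cite{DGT19} can be achieved by a proper learner~\cite{CKMY20}. In our setting this is not possible.

\begin{theorem}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm for $\eta=1/2$ outputs, with probability $2/3$, a linear function of error at most $\opt+1/400$.
\end{theorem}

\begin{proof}
We are given a family of triples from $\{1,\dots,d\}$. It is NP-hard to distinguish the case that some $2$-coloring splits every triple from the case that no coloring splits more than $96\%$ of them~\cite{Gur04}.

To draw an example, pick a random triple. With probability $1/2$, output its indicator vector with a label uniform on $\{1,2\}$. Otherwise, output the indicator vector of a random element of the triple with a label uniform on $\{0,1\}$. Let $\sigma=1/5$. A coloring $\bw^\ast\in\{0,1\}^d$ that splits every triple is a valid target with $\eta=\opt=1/2$.

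Every vector $\bw$ has conditional loss at least $1/2$ at every point. Call $\bx$ \emph{bad} if $\dotp{\bw}{\bx}$ is at distance at least $1/10$ from both possible labels. The conditional loss at a bad point is $1$. So if $\bw$ has error at most $1/2+1/400$, the bad points have mass at most $1/200$. Then at most a $6/200$ fraction of the triples are bad or contain a bad element. Round each coordinate of $\bw$ to the nearer of $0$ and $1$. For every other triple, the rounded sum is within $4/10$ of $1$ or $2$, so the triple is split. The rounded coloring splits at least $97\%$ of the triples, and this can be checked.
\end{proof}

\section{Conclusions}

We have shown that linear regression with Massart noise can be solved to error $\opt+\eps$ in polynomial time, for every fixed noise rate below $1$ and every fixed $\eps$, under any distribution on the examples. The reason is that a pointwise bound on the noise prevents the target from having heavy tails that the labels do not reveal.

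The main question left open is the dependence on $\alpha$. Our exponent is $2^{O(1/\alpha)}$, because of Lemma~\ref{lem:poly}, while the lower bound is $\Omega(1/\alpha)$. It would also be interesting to remove $b$ from the sample complexity. Finally, the argument of Section~2.2 only needs that blind distributions admit a good constant action. For which other link functions and semi-random models is this true?

\end{document}
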